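# On Newton-Iterative Methods for Nonlinear Systems with a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Sherman's local rate of convergence for Newton-iterative methods to solutions that may be singular or nonisolated. We assume that F is sufficiently smooth, that the inner iteration contracts by λ < 1 off a given subspace of dimension r, and that a Hölder error bound holds with a known integer exponent μ. A graded Newton-iterative method then converges R-quadratically with O(2^k) inner iterations at step k, with constants independent of the dimension. Each step also minimizes a polynomial in r variables. With a slower schedule, the error bound decreases asymptotically by λ^{1/ν} per inner iteration, where $\nu=\binom{\mu+r}{r+1}$. For r ≥ 1 and unrestricted dimension, this factor is optimal in the worst case among all deterministic algorithms that use only function values and products of the Jacobian (not its transpose) with vectors.

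## 1. Introduction

Let F map an open subset of ℝ^N into ℝ^N, and let Z be the set of solutions of

$$F(x)=0. \tag{1.1}$$

When N is large, the Newton correction is often approximated by a few steps of a linear iteration. For a nonsingular splitting matrix B, put

$$G(x)=B^{-1}F(x),\qquad H(x)=I-G'(x).$$

Taking m_k inner iterations at step k gives the Newton-iterative method

$$x^{(k+1)}=x^{(k)}-\sum_{i=0}^{m_k-1}H(x^{(k)})^i\,G(x^{(k)}). \tag{1.2}$$

Let M_k = m_0 + … + m_{k−1}, and suppose that for some constant m,

$$m_k\le M_k+m\qquad(k\ge0). \tag{1.3}$$

Sherman [14], who also lets B vary with x, assumed Lipschitz conditions at a solution x\*, a nonsingular Jacobian there, and ‖H(x\*)‖ < λ < 1. He proved that step k locally multiplies the error by at most $c^{m_k}$, for some c in (λ, 1). In particular, m_k = 2^k gives R-quadratic convergence. Dembo, Eisenstat, and Steihaug [5] later characterized the order for general inner solvers, again at a nonsingular solution.

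At a singular solution H(x\*) has the eigenvalue 1, and this theory fails. Newton's method and its inexact versions typically converge only linearly there, although they can be accelerated for special singularities (cf. Decker and Kelley [4], Kelley and Xue [9]).

Several methods restore fast outer convergence. Deflation does so at isolated roots of polynomial systems (cf. Leykin, Verschelde, and Zhao [10]). The Levenberg–Marquardt method does so under a Lipschitz error bound (cf. Yamashita and Fukushima [17]). The superlinear results of Ahookhosh et al. [1] for Hölder bounds require an exponent μ < 2 in the notation below. Polynomial models of higher degree can handle stronger degeneracy (cf. Schnabel and Frank [13], Doikov and Nesterov [6]).

Less is known about the total work when N is unrestricted. For minimization under fourth-order growth, Davis, Drusvyatskiy, and Jiang [3] reach accuracy ε with O(log²(1/ε)) gradient evaluations (see also [2]). Unlike us, they need no information about the degenerate subspace. For contractions, the factor λ per evaluation is known to be optimal (cf. Nemirovsky and Yudin [12], Jang and Ryu [8]).

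In this paper we require contraction only off a given r-dimensional subspace, and we replace nonsingularity by the bound dist(x, Z)^μ ≤ L‖G(x)‖. For sufficiently smooth F and a good initial guess, a modification of (1.2) has error $O(\lambda^{M_k})$ for every schedule (1.3). With a suitable schedule it reaches accuracy ε in

$$\big(\nu+o(1)\big)\frac{\log(1/\varepsilon)}{\log(1/\lambda)}\ \text{ inner iterations},\qquad \nu=\binom{\mu+r}{r+1}. \tag{1.4}$$

For r ≥ 1 and large N, no deterministic algorithm using only values F(x) and products F′(x)d can lower the constant ν on this class of problems. To our knowledge, both the bound (1.4) and its optimality are new.

Section 2 introduces a model problem, and Section 3 describes the method. The results are stated in Section 4, applied in Section 5, and proved in the appendix.

## 2. A Model Problem

Consider −Δv = g(v) on the unit square with zero boundary values. Five-point differences with mesh width h give N ≈ h^{−2} equations

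$$F(v)=Av-h^2g(v)=0, \tag{2.1}$$

where A is the five-point matrix and g acts componentwise. In [14], g′ is kept below the smallest eigenvalue of −Δ. This excludes turning points and bifurcations, and we drop the restriction.

The scalar equation x² = 0, with B = 1, shows the resulting difficulty. A step (1.2) with n inner iterations sends x to

$$x^+=x-\tfrac12\big(1-(1-2x)^n\big)x.$$

For 0 < x < 1/2 we have x − x⁺ ≤ min(nx², x/2), and hence 1/x⁺ ≤ 1/x + 2n. Every schedule therefore needs at least of order 1/ε inner iterations.

Two features survive. With B = A, the iteration for (2.1) still contracts off a few smooth modes, as we verify in Section 5. Also, the residual may still control a power of the error. For instance, F(x) = x² − a² satisfies dist(x, Z)² ≤ |F(x)| for every a.

## 3. Graded Newton-Iterative Methods

Let V be an N × r matrix with orthonormal columns, and put Q = I − VVᵀ. Write x = Vξ + w with w in the range of Q. If QHQ is a contraction, then QG(Vξ + w) = 0 locally determines w = w(ξ), and (1.1) becomes

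$$\phi(\xi):=V^TG\big(V\xi+w(\xi)\big)=0.$$

This is the Lyapunov–Schmidt reduction. Combining it with a stationary iteration on the complement is the idea of the recursive projection method of Shroff and Keller [15].

We approximate w and φ by polynomials W and Φ of degree at most p = 2μ − 1. At step k they are used on the ball

$$D_k=\{\xi:\|\xi-\xi_k\|\le\delta_k\},\qquad \xi_k=V^Tx^{(k)},\qquad\delta_k=\delta_0\lambda^{M_k}.$$

To improve their values at a node ξ, we compute f = G(Vξ + W(ξ)), set d_0 = 0, and take n inner iterations

$$s_i=f-H(x^{(k)})d_{i-1},\qquad d_i=-Qs_i\qquad(i=1,\dots,n). \tag{3.1}$$

The new values are W(ξ) + d_n and Vᵀs_n. Each inner iteration costs one solve with B and either one value of F (for i = 1) or one product with F′(x^{(k)}).

For each j ≤ p, fix a set Ξ_j of $\binom{j+r}{r}$ points of the unit ball on which interpolation of total degree j is uniquely solvable. A *sweep of degree j and length n* applies (3.1) at the nodes ξ_k + δ_kΞ_j. It then adds to (W, Φ) the polynomial of degree at most j that interpolates the changes.

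The *graded method* has an integer parameter b. It starts from W ≡ Qx^{(0)} and Φ ≡ 0, and step k is as follows.

1. If k = 0, make ⌈b log₂(1/δ_0)⌉ sweeps of degree p and length b.
2. If k ≥ 1, make one sweep of length m_{k−1} for each degree j = 0, 1, …, μ − 1, in this order. Then make μ sweeps of degree p and length (m_k − m_{k−1})₊ + b.
3. Let ξ_{k+1} minimize ‖Φ‖ on D_k, and set x^{(k+1)} = Vξ_{k+1} + W(ξ_{k+1}).

When the ball shrinks, errors in the terms of high degree shrink with it. Those terms therefore need fewer inner iterations than the terms of low degree. The sweeps of degrees 0, …, μ − 1 together use

$$\sum_{j=0}^{\mu-1}\binom{j+r}{r}=\sum_{|\alpha|<\mu}(\mu-|\alpha|)=\nu \tag{3.2}$$

nodes, where α runs over multi-indices in r variables. A similar trade between degree and accuracy occurs in multilevel collocation (cf. Teckentrup et al. [16]), and interpolants serve as starting values in Galindo et al. [7].

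The size of the minimization in part 3 depends only on r and μ. We do not count its cost.

## 4. Convergence Results

Let x\* be a solution, and let S be the closed ball of radius ϱ ≤ 1 about x\*, contained in the domain of F. Let μ ≥ 1 be an integer, 0 < λ < 1, and L ≥ 1. We assume that on S:

(i) the derivatives of G of orders 1, …, p are bounded by L, and the last is Lipschitz with constant L;

(ii) ‖QH(x)Q‖ ≤ λ;

(iii) dist(x, Z)^μ ≤ L‖G(x)‖.

The norm may come from any inner product, with transposes read as adjoints. The letter C denotes constants that depend only on r, μ, λ, L, and ϱ. In particular, they do not depend on N.

If the (r+1)-st singular value of H(x\*) is less than λ, then (ii) holds on a small ball when V consists of the leading left singular vectors of H at a sufficiently close point. If F is real analytic, then (i) and (iii) hold for some μ and L, since (iii) is then the inequality of Łojasiewicz [11].

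**Theorem 4.1:** *Let (i)–(iii) hold, and let the positive integers m_k satisfy (1.3). There are an integer b, depending only on r, μ, λ, L, ϱ, and a number δ̄ > 0, depending also on m, with the following property. If 0 < δ_0 ≤ δ̄ and ‖x^{(0)} − x\*‖ ≤ δ_0, then the graded method converges to a solution x̄, and for k ≥ 1,*

$$\operatorname{dist}(x^{(k)},Z)\le\delta_0\lambda^{M_k},\qquad \|x^{(k)}-\bar x\|\le C\delta_0\lambda^{M_k},\qquad \|G(x^{(k)})\|\le(\delta_0\lambda^{M_k})^\mu. \tag{4.1}$$

*Each step after the first uses one Jacobian and at most C values of F. The number T_{k+1} of inner iterations in steps 0, …, k satisfies*

$$T_{k+1}\le \nu M_k+C\Big(\log\frac1{\delta_0}+k+\sum_{l=1}^k(m_l-m_{l-1})_+\Big). \tag{4.2}$$

Sherman's setting corresponds to r = 0 and μ = 1. A splitting that satisfies his assumptions still satisfies (ii), on a smaller ball, when it is frozen at x^{(0)}, and (iii) follows from nonsingularity. A sweep is then an ordinary Newton-iterative correction, and (4.1) is the cumulative form of his estimate. We ask that F′ be Lipschitz near x\*, not just at x\*, and we do not assert that the error decreases at every step.

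Two schedules are of special interest. Both satisfy (1.3) with m = 1.

**Corollary 4.2:** *Under the hypotheses of Theorem 4.1, the choice m_k = 2^k gives $\|x^{(k)}-\bar x\|\le C\delta_0\lambda^{2^k}$, with at most C2^k inner iterations at each step k ≥ 1.*

**Corollary 4.3:** *Under the hypotheses of Theorem 4.1, let m_k = k + 1. The last iterate x completed within T inner iterations satisfies*

$$\operatorname{dist}(x,Z)\le\delta_0\,\lambda^{\,T/\nu-C(\sqrt T+\log(1/\delta_0))}.$$

To show that ν cannot be reduced, we call a request for a value F(x) or a product F′(x)d a *query*. An algorithm may choose x and d by any deterministic rule from the earlier answers, and all its other computation is free. Put $R=\binom{\mu-1+r}{r}$.

**Theorem 4.4:** *Let r, μ ≥ 1 and 0 < λ < 1. There are positive constants L_0 and c, depending only on r, μ, λ, with the following property. Let 0 < δ_0 ≤ 1/2 and N ≥ r + R + 2T. Let B = I, and let V consist of the first r coordinate vectors. For every deterministic algorithm making T queries, there is a polynomial map F satisfying (i)–(iii), with ϱ = 1, L = L_0, and ‖x\*‖ ≤ δ_0, on which the output x̂ obeys*

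$$\operatorname{dist}(\hat x,Z)\ge c\,\delta_0\lambda^{T/\nu},\qquad \|F(\hat x)\|\ge\big(c\,\delta_0\lambda^{T/\nu}\big)^\mu .$$

Each inner iteration makes one query, so the last two results determine the optimal rate.

**Corollary 4.5:** *Fix r, μ ≥ 1, λ, L ≥ L_0, and a sufficiently small δ_0. Consider all problems, in all dimensions, that satisfy (i)–(iii) with ϱ = 1, ‖x\*‖ ≤ δ_0, and B and V as in Theorem 4.4. Let e(T) be the infimum, over deterministic algorithms making T queries, of the worst-case distance of the output from Z. Then*

$$\lim_{T\to\infty}e(T)^{1/T}=\lambda^{1/\nu}.$$

For μ = 1 we have ν = 1 for every r. Thus nonisolated solutions and r noncontracting directions cost nothing to leading order under a Lipschitz error bound. For μ = 2 we have ν = r + 2, and for r = 1 we have ν = μ(μ+1)/2.

## 5. Consequences for the Model Problem

Take B = A in (2.1), and use the energy norm ‖u‖² = uᵀAu. Suppose that the derivatives of g of orders 1, …, 2μ are bounded on ℝ, and that |g′| ≤ γ.

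The eigenvalue of h^{−2}A for the sine mode (i, j) is at least 4(i² + j²). Let V span the modes with 4(i² + j²) < γ/λ. Then r is bounded independently of h. The operator H(v) = h²A^{−1} diag(g′(v)) is self-adjoint in the energy inner product, and for u in the range of Q,

$$|\langle u,H(v)u\rangle|\le\gamma h^2u^Tu\le\lambda\|u\|^2 .$$

This proves (ii).

The number uᵀAu is the Dirichlet integral of the piecewise linear interpolant of u. Sobolev's inequality therefore gives $(h^2\sum|u|^q)^{1/q}\le C_q\|u\|$ for every finite q. By Hölder's inequality, the forms $h^2\sum g^{(j)}(v)u_0u_1\cdots u_j$ are bounded uniformly in h for 1 ≤ j ≤ 2μ. This proves (i).

An inner iteration costs O(N log N) operations with a fast Poisson solver, so Corollary 4.2 gives the following result.

**Theorem 5.1:** *Let g be as above. Suppose that for each h, (2.1) has a solution at which (iii) holds with μ, L, ϱ independent of h. Then there is a δ_0 > 0, independent of h, such that from any guess within δ_0 of that solution, the graded method with m_k = 2^k comes within h² of a solution of (2.1). It uses O(log log N) evaluations of F and F′, O(log log N) minimizations of bounded size, and O(N(log N)²) other operations.*

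This is the operation count obtained in [14] for positive definite Jacobians. The uniformity of (iii) in h is a hypothesis, and it must be checked for the problem at hand.

## 6. Conclusion

Under assumptions (i)–(iii), Sherman's doubling schedule still yields R-quadratic convergence once the inner iterations are distributed over interpolation nodes. For r ≥ 1, the worst-case price of the degeneracy is exactly the factor ν, to leading order.

The method requires V, μ, λ, and suitable values of δ_0 and b. The hard problems of Theorem 4.4 depend on T, and their Jacobians are nonsymmetric. That theorem therefore does not settle the rate on a single fixed problem, on symmetric problems, or for algorithms that use transposed products or randomization.

## Appendix: Proofs of the Results of Section 4

Put ξ\* = Vᵀx\* and ϱ_1 = (1 − λ)ϱ/(2L).

**Lemma A.1:** *For ‖ξ − ξ\*‖ ≤ ϱ_1, the equation QG(Vξ + w) = 0 has exactly one solution w(ξ) in the range of Q with ‖w − Qx\*‖ ≤ ϱ/2. The derivatives of Y = (w, φ) of orders 1, …, p are bounded by C, and the last is Lipschitz with constant C.*

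*Proof:* On the range of Q, the map w ↦ w − QG(Vξ + w) has derivative QHQ. It moves Qx\* by at most Lϱ_1, so it is a contraction of the stated ball into itself. The bounds follow by implicit differentiation, using (i) and ‖(I − QHQ)^{−1}‖ ≤ 1/(1 − λ). ∎

Write X(ξ) = Vξ + w(ξ). Then G(X(ξ)) = Vφ(ξ), and every solution z within ϱ_1 of x\* equals X(Vᵀz).

Since ξ_{k+1} ∈ D_k, all the balls D_k lie within δ_0(1 + 1/(1 − λ)) of ξ\*. All points of ℝ^N used below lie within Cδ_0 of x\*. We take δ̄ so small that these distances are less than ϱ_1.

Let E = (W, Φ) − Y be the current error, and let ‖E‖_k be its maximum norm on D_k. During step k, let a_j(E) be the distance in this norm from E to the polynomials of degree at most j. By Lemma A.1, the initial error satisfies ‖E‖_0 ≤ C_0δ_0 for some C_0 ≥ 1.

**Lemma A.2:** *Suppose that ‖x^{(k)} − X(ξ_k)‖ ≤ C_0δ_k and ‖E‖_k ≤ C_0δ_k. After a sweep of degree j and length n, the error E⁺ satisfies*

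$$\|E^+\|_k\le C_1\big[a_j(E)+(\lambda^n+\delta_k)\|E\|_k\big].$$

*Moreover, a_i(E⁺) = a_i(E) for i ≥ j.*

*Proof:* Fix a node ξ, and put u = w(ξ) − W(ξ) and H = H(x^{(k)}). Both X(ξ) and Vξ + W(ξ) lie within Cδ_k of x^{(k)}. Hence

$$V\phi(\xi)=f+(I-H)u+\rho,\qquad\|\rho\|\le C\delta_k\|u\|.$$

Substitution in (3.1) gives s_i = Vφ(ξ) − u + H(u − d_{i−1}) − ρ. Therefore

$$u-d_i=QH(u-d_{i-1})-Q\rho,\qquad V^Ts_i-\phi(\xi)=V^T\big(H(u-d_{i-1})-\rho\big).$$

By (ii), ‖u − d_i‖ ≤ λ^i‖u‖ + ‖ρ‖/(1 − λ). Thus ‖E⁺(ξ)‖ ≤ C(λⁿ + δ_k)‖E‖_k at every node.

Let I_j denote interpolation at the nodes. Its Lebesgue constant depends only on Ξ_j. Since E⁺ − E is a polynomial of degree at most j, we have E⁺ = (E − I_jE) + I_jE⁺. Both assertions follow. ∎

**Lemma A.3:** *Let k ≥ 1 and t = δ_k/δ_{k−1}. If ‖E‖_{k−1} ≤ ε and $\delta_{k-1}^{p+1}\le\varepsilon$, then ‖E‖_k ≤ Cε, and on D_k we have a_j(E) ≤ Cεt^{j+1} for 0 ≤ j ≤ p.*

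*Proof:* Expanding Y about ξ_k, write E as a polynomial P of degree at most p plus a remainder bounded by C‖ξ − ξ_k‖^{p+1}. Then ‖P‖_{k−1} ≤ Cε.

Apply the equivalence of norms for scalar polynomials to ⟨y, P⟩, for each unit vector y. Since ξ_k ∈ D_{k−1}, the Taylor coefficients of P of degree i at ξ_k have norm at most $C\varepsilon\delta_{k-1}^{-i}$. On D_k the terms of degree i are therefore at most Cεt^i, and the remainder is at most Cεt^{p+1}. ∎

*Proof of Theorem 4.1:* Put ω = δ_0λ^{−m} and $\varepsilon_k=\kappa\delta_k^\mu$, where κ is chosen below. We shall have ω ≤ κ ≤ 1/2. By (1.3), $\delta_k\le\omega\lambda^{m_k}$, and so $\delta_k^2\le\omega\delta_{k+1}$. Since p + 1 = 2μ,

$$\delta_k^{p+1}\le(\omega/\kappa)\,\varepsilon_{k+1}. \tag{A.1}$$

We prove by induction that

(a) dist(x^{(k)}, Z) ≤ δ_k and ‖x^{(k)} − X(ξ_k)‖ ≤ C_0δ_k;

(b) ‖E‖_k ≤ ε_{k+1} after the sweeps of step k.

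Statement (a) holds for k = 0.

*The graded sweeps.* Let k ≥ 1 and $t=\lambda^{m_{k-1}}$, so that δ_k ≤ t. By (b) for k − 1 and (A.1), Lemma A.3 applies with ε = ε_k. Suppose that ‖E‖_k ≤ Cε_kt^j before the sweep of degree j, as is true for j = 0. The earlier sweeps have not changed a_j(E), so Lemma A.2 gives ‖E⁺‖_k ≤ C′ε_kt^{j+1}.

Hence there is a C_2 ≥ 1, independent of κ and b, such that the error stays below C_2ε_k during these sweeps and finally satisfies

$$\|E\|_k\le C_2\varepsilon_kt^\mu. \tag{A.2}$$

Choose κ = min{1/C_2, 2^{−μ}/(3L)}. Then C_2ε_k ≤ δ_k, which justifies each use of Lemma A.2.

*The sweeps of degree p.* Taylor's theorem gives $C_1a_p(E)\le C_3\delta_k^{p+1}$ for some C_3 ≥ 1. Choose b, and then δ̄, so that

$$2^{b-2\mu}\ge C_0/\kappa,\qquad C_1(\lambda^b+\omega)\le\frac1{2C_2},\qquad C_3\omega/\kappa\le\frac14 .$$

Let $\sigma=\lambda^{(m_k-m_{k-1})_+}$ for k ≥ 1, and σ = 1 for k = 0. Then δ_k ≤ ωσ. By Lemma A.2 and (A.1), each of these sweeps gives

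$$\|E^+\|_k\le\frac{\varepsilon_{k+1}}4+\frac{\sigma}{2C_2}\|E\|_k .$$

In particular, the bound ‖E‖_k ≤ C_0δ_k is preserved.

For k ≥ 1, we start from (A.2) and apply this inequality μ times. Since $\sigma t\le\lambda^{m_k}$, the result is

$$\|E\|_k\le\tfrac12\varepsilon_{k+1}+\tfrac12\varepsilon_k(\sigma t)^\mu\le\varepsilon_{k+1}.$$

For k = 0, the sweeps give $\|E\|_0\le\varepsilon_1/2+C_0\delta_0^{b+1}$. The last term is at most $\kappa\delta_0^{2\mu}/2\le\varepsilon_1/2$. This proves (b).

*The minimization.* By (a), φ has a zero in D_k. Hence (b) gives ‖φ(ξ_{k+1})‖ ≤ 3ε_{k+1}, even if the minimum value is missed by ε_{k+1}. By (iii),

$$\operatorname{dist}(X(\xi_{k+1}),Z)\le(3L\varepsilon_{k+1})^{1/\mu}\le\delta_{k+1}/2 .$$

Also ‖x^{(k+1)} − X(ξ_{k+1})‖ ≤ ε_{k+1} ≤ δ_{k+1}/2. This proves (a) for k + 1.

These estimates also give $\|G(x^{(k+1)})\|\le(3+L)\varepsilon_{k+1}\le\delta_{k+1}^\mu$ and ‖x^{(k+1)} − x^{(k)}‖ ≤ Cδ_k. Convergence and (4.1) follow.

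Finally, step 0 uses at most C log(1/δ_0) inner iterations. By (3.2), step k ≥ 1 uses exactly

$$\nu m_{k-1}+\mu\tbinom{p+r}{r}\big((m_k-m_{k-1})_++b\big).$$

This proves (4.2) and also Corollary 4.2. ∎

*Proof of Corollary 4.3:* Put T_0 = 0, and choose k with T_k ≤ T < T_{k+1}. Since T_k ≥ k(k − 1)/2, we have k ≤ 1 + √(2T). Then (4.2) gives M_k ≥ T/ν − C(√T + log(1/δ_0)), and statement (a) applies. ∎

We turn to the lower bound. From here on, constants depend only on r, μ, and λ. Let 𝒫 be the R-dimensional space of real polynomials of degree less than μ in η ∈ ℝ^r. Give 𝒫 and 𝒫^r the Euclidean norm of the coefficients. Define ψ: ℝ^r → ℝ^r by

$$\psi_i(\eta)=\eta_i(\eta_i-1)\cdots(\eta_i-\mu+1).$$

**Lemma A.4:** *There are τ_0 ∈ (0, 1] and c > 0 with the following property. If q ∈ 𝒫^r and ‖q‖ ≤ τ_0, then the zero set Z_q of ψ + q is nonempty and lies within 1/4 of {0, …, μ − 1}^r. Moreover, ‖(ψ + q)(η)‖ ≥ c dist(η, Z_q)^μ for all η.*

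*Proof:* Outside a large ball, ‖(ψ + q)(η)‖ ≥ c‖η‖^μ for all ‖q‖ ≤ 1. The zeros of ψ are the stated lattice points, and ψ′ is nonsingular at each. For small τ_0, a fixed small ball about each of them therefore contains exactly one zero of ψ + q. On that ball, ‖ψ + q‖ is at least a constant times the distance from this zero. On the rest of the large ball ‖ψ‖ is bounded below, and so is ‖ψ + q‖ for small τ_0. ∎

Put Ω = [−1, μ]^r and τ = τ_0/R. For a subspace 𝒲 of 𝒫, define

$$\operatorname{gap}(q,\mathcal W)=\min_{\eta\in\Omega}\Big(\|(\psi+q)(\eta)\|+\max_{\pi\in\mathcal W,\ \|\pi\|\le1}|\pi(\eta)|\Big).$$

In the proof below, 𝒲 consists of perturbations that the algorithm has not yet excluded. A positive gap means that no point is certain to be a zero.

**Lemma A.5:** *For each θ > 0 there is a θ′ > 0 with the following property. Let ‖q‖ ≤ τ_0, dim 𝒲 ≥ 2, and gap(q, 𝒲) ≥ θ. Let π ∈ 𝒲 be a unit vector. Then some a ∈ ℝ^r with ‖a‖ ≤ τ satisfies gap(q + aπ, 𝒲 ∩ π^⊥) ≥ θ′.*

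*Proof:* The admissible triples (q, 𝒲, π) form a compact set, and the maximum of the new gap over ‖a‖ ≤ τ is continuous on it. It suffices to show that this maximum is positive.

Let 𝒩 be the set of common zeros in Ω of 𝒲 ∩ π^⊥. This space contains a nonzero polynomial, so 𝒩 has measure zero. We must choose a so that ψ + q + aπ has no zero in 𝒩.

If η ∈ 𝒩 and π(η) = 0, then all of 𝒲 vanishes at η, so (ψ + q)(η) ≠ 0. At any other η ∈ 𝒩, a zero requires a = −(ψ + q)(η)/π(η). These values of a form the image of a null set under a smooth map from an open subset of ℝ^r to ℝ^r. They have measure zero, so almost every a will do. ∎

*Proof of Theorem 4.4:* We use the resisting oracle technique of [12]: the map is constructed while the algorithm runs, consistently with all answers already given.

*The family of maps.* Write x = (ξ, w) ∈ ℝ^r × ℝ^{N−r}. Fix orthonormal vectors e_α ∈ ℝ^{N−r} for |α| < μ. Put β = δ_0/C_4, where C_4 ≥ 1 is chosen below, and $\Delta=\tfrac12\beta\lambda^{T/\nu}$. Consider

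$$F(\xi,w)=\Big(\Delta^\mu\psi(\xi/\Delta)+Uw,\ \ w-Kw-\beta\sum_{|\alpha|<\mu}\xi^\alpha e_\alpha\Big). \tag{A.3}$$

The answer to query i depends on the matrices K and U only through Ky_i and Uy_i. Here y_i is the w-part of the point for a function value, and the w-part of the direction for a product. We start with K = 0 and U = 0.

*The matrix K.* Let ℱ_0 be the span of the e_α. At query i, choose a unit vector v_i ∈ ℱ_{i−1} such that the projection of y_i on ℱ_{i−1} is a multiple of v_i. Choose a unit vector u_i orthogonal to the e_α, to u_1, …, u_{i−1}, and to y_1, …, y_i. The bound on N permits this. Add λu_iv_iᵀ to K, answer the query, and put

$$\mathcal F_i=(\mathcal F_{i-1}\cap v_i^\perp)\oplus\operatorname{span}(u_i).$$

By induction, ℱ_i is orthogonal to y_1, …, y_i and to v_1, …, v_i. Thus the u_i and the v_i are orthonormal families, and ‖K‖ ≤ λ.

Every later change of K or U will have its rows in some ℱ_l with l ≥ i. No such change affects the first i answers.

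Define linear bijections J_i: ℱ_i → 𝒫 by

$$J_0e_\alpha=\beta\Delta^{|\alpha|-\mu}\eta^\alpha,\qquad J_i=J_{i-1}\text{ on }\mathcal F_{i-1}\cap v_i^\perp,\qquad J_iu_i=\lambda J_{i-1}v_i .$$

For the final K, let w(ξ) be the zero of the second component of (A.3). It satisfies ⟨e_α, w(ξ)⟩ = βξ^α and ⟨u_i, w(ξ)⟩ = λ⟨v_i, w(ξ)⟩. Hence

$$\langle z,w(\Delta\eta)\rangle=\Delta^\mu(J_iz)(\eta)\qquad(z\in\mathcal F_i).$$

The reduced function therefore has the form

$$\phi(\Delta\eta)=\Delta^\mu(\psi+q)(\eta), \tag{A.4}$$

where initially q = 0, and adding $a(J_i^{-1}\pi)^T$ to U adds aπ to q.

*A determinant bound.* Define quadratic forms on 𝒫 by $\Gamma_i(\pi)=\|J_i^{-1}\pi\|^2$. Then

$$\Gamma_i(\pi)=\Gamma_{i-1}(\pi)+(\lambda^{-2}-1)\langle v_i,J_{i-1}^{-1}\pi\rangle^2\le\lambda^{-2}\Gamma_{i-1}(\pi).$$

The increment has rank one. Consequently, on any subspace, the determinant of the form grows by a factor of at most λ^{−2}.

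The eigenvalues of Γ_0 are $\beta^{-2}\Delta^{2(\mu-|\alpha|)}<1$. By (3.2), and since R ≤ ν,

$$\det\Gamma_0=\beta^{-2R}\Delta^{2\nu}\le(\Delta/\beta)^{2\nu}<\lambda^{2T}.$$

*The matrix U.* We maintain a nonzero subspace 𝒲, initially 𝒫, such that after query i,

$$\Gamma_i(\pi)\le\|\pi\|^2\quad(\pi\in\mathcal W),\qquad \det(\Gamma_i|_{\mathcal W})\le\lambda^{-2i}\det\Gamma_0<1. \tag{A.5}$$

Passing from Γ_{i−1} to Γ_i preserves the determinant inequality. At most one eigenvalue on 𝒲 can rise above 1, and it is at most λ^{−2}. If none does, we change nothing.

Otherwise let π be a unit eigenvector for that eigenvalue. Since the determinant is less than 1, we have dim 𝒲 ≥ 2. Choose a by Lemma A.5, add $a(J_i^{-1}\pi)^T$ to U, and replace 𝒲 by 𝒲 ∩ π^⊥. This removes an eigenvalue greater than 1 and restores (A.5). The changes in q and U have norms at most τ and τ/λ.

There are at most R − 1 such changes. The initial gap is at least 1, because 𝒫 contains the constants. Applying Lemma A.5 at most R − 1 times shows that the final gap is at least some θ > 0 depending only on r and μ.

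*The output.* Let the ξ-part of x̂ be Δη̂, and suppose first that η̂ ∈ Ω. Then either ‖(ψ + q)(η̂)‖ ≥ θ/2, or some unit π ∈ 𝒲 has |π(η̂)| ≥ θ/2. In the second case, add $a(J_T^{-1}\pi)^T$ to U, with ‖a‖ = τ and the sign of a suitably chosen. In both cases we obtain

$$\|(\psi+q)(\hat\eta)\|\ge\tau\theta/2 .$$

After all changes, ‖q‖ ≤ τ_0 and ‖U‖ ≤ 1/λ. The map ψ + q is Lipschitz on Ω with constant C, so dist(η̂, Z_q) ≥ c. If η̂ ∉ Ω, the same bound follows from Lemma A.4. By (A.4), dist(x̂, Z) ≥ cΔ.

*The hypotheses.* By Lemma A.4, solutions exist and have norm at most Cβ. This is at most δ_0 for a suitable C_4. Let x\* be any solution. The polynomial Δ^μψ(ξ/Δ) has bounded coefficients and K, U have bounded norms, so (i) holds. Since QHQ acts as K, (ii) holds.

At every x = (ξ, w), the two components of F are φ(ξ) + U(w − w(ξ)) and (I − K)(w − w(ξ)). With Lemma A.4 and (A.4), this gives

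$$\|w-w(\xi)\|+\operatorname{dist}(\xi,\Delta Z_q)^\mu\le C\|F(x)\|. \tag{A.6}$$

On S, the map F is bounded and w(·) is Lipschitz, both with constant C. Thus (A.6) implies (iii). At x̂ it gives ‖F(x̂)‖ ≥ cΔ^μ. Substituting the value of Δ proves both bounds. ∎

## References

[1] Ahookhosh, M., F. J. Aragón Artacho, R. M. T. Fleming, and P. T. Vuong. Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. arXiv:1703.07461.

[2] Davis, D. and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

[3] Davis, D., D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[4] Decker, D. W. and C. T. Kelley. Newton's method at singular points. I. SIAM Journal on Numerical Analysis 17: 66–70, 1980.

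[5] Dembo, R. S., S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. SIAM Journal on Numerical Analysis 19: 400–408, 1982.

[6] Doikov, N. and Yu. Nesterov. Local convergence of tensor methods. arXiv:1912.02516.

[7] Galindo, D., P. Jantsch, C. G. Webster, and G. Zhang. Accelerating stochastic collocation methods for partial differential equations with random input data. SIAM/ASA Journal on Uncertainty Quantification 4, 2016.

[8] Jang, U. and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

[9] Kelley, C. T. and Z. Q. Xue. Inexact Newton methods for singular problems. Optimization Methods and Software 2: 249–267, 1993.

[10] Leykin, A., J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. Theoretical Computer Science 359: 111–122, 2006.

[11] Łojasiewicz, S. Sur le problème de la division. Studia Mathematica 18: 87–136, 1959.

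[12] Nemirovsky, A. S. and D. B. Yudin. Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] Schnabel, R. B. and P. D. Frank. Tensor methods for nonlinear equations. SIAM Journal on Numerical Analysis 21: 815–843, 1984.

[14] Sherman, A. H. On Newton-Iterative Methods for the Solution of Systems of Nonlinear Equations. Report, Department of Computer Science, University of Illinois at Urbana-Champaign, 1975.

[15] Shroff, G. M. and H. B. Keller. Stabilization of unstable procedures: the recursive projection method. SIAM Journal on Numerical Analysis 30: 1099–1120, 1993.

[16] Teckentrup, A. L., P. Jantsch, C. G. Webster, and M. Gunzburger. A multilevel stochastic collocation method for partial differential equations with random input data. SIAM/ASA Journal on Uncertainty Quantification 3: 1046–1074, 2015.

[17] Yamashita, N. and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. Computing, Supplement 15: 239–249, 2001.
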